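\documentclass[10pt, reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[Maxima under $k$-wise independence]{Maxima of linear processes with $k$-wise independent heavy-tailed innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much independence is needed in the $M_1$ functional limit theorem for partial maxima of linear processes. The innovations are strictly stationary, strongly mixing, $k$-wise independent, centered and regularly varying with index $\alpha>2$, and $a_n$ is the usual normalization. For $k\ge4$ and deterministic, square summable, ultimately non-increasing coefficients, the theorem holds for all such innovations with a given marginal law if and only if $c_0+\dots+c_{m-1}=O(a_{m^{\floor{k/2}+1}})$. For $k=3$ the criterion is the same with $o$ in place of $O$. For general, possibly random, coefficients, $k\ge2$ and $\alpha>2\floor{k/2}$, the critical summability exponent is $\alpha/(\alpha-\floor{k/2})$. The innovations in the counterexamples are absolutely regular and have the same large values as an i.i.d.\ sequence.
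\end{abstract}

\maketitle

\section{Introduction}

Let $(Z_i)$ be a strictly stationary sequence with balanced regularly varying tails of index $\alpha$, and let $n\Pr(|Z_1|>a_n)\to1$. If the $Z_i$ are independent, their partial maxima divided by $a_n$ converge to an extremal process (Lamperti~\cite{La64}). Adler~\cite{Ad78} extended this to weakly dependent sequences whose large values do not cluster.

For a linear process $X_i=\sum_{j\ge0}C_jZ_{i-j}$ the corresponding statement is
\begin{equation}\label{e:FLT}
M_n(\,\cdot\,)=\bigvee_{i=1}^{\floor{n\,\cdot}\vee1}\frac{X_i}{a_n}\dto M(\,\cdot\,),
\end{equation}
where $M$ is an extremal process multiplied by a factor that depends on the largest positive and negative coefficients. With i.i.d.\ innovations and deterministic coefficients this goes back to Davis and Resnick~\cite{DR85}. Krizmani\'c~\cite{Kr20} proved it in the Skorohod $M_1$ topology for random coefficients independent of the innovations. For $\alpha>1$ his hypothesis is
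\begin{equation}\label{e:delta}
\sum_{j=0}^\infty\E|C_j|^\delta<\infty
\end{equation}
with $\delta=1$. In~\cite{Kr22} he treated weakly dependent and multivariate innovations, again under summability conditions on the coefficients. On the other hand, for centered i.i.d.\ innovations with $\alpha>2$, square summability of deterministic coefficients is enough for the usual tail behavior; see Mikosch and Samorodnitsky~\cite{MS00}, Hult and Samorodnitsky~\cite{HS08} for random coefficients, and Kulik and Soulier~\cite{KS20} for extremes.

So there are two directions in which to improve the theorem of~\cite{Kr20}: less independence and less summability. The proof there needs little independence once the Poisson limit for the innovations is known. The comparison of $M_n$ with the maxima of the innovations involves at most three innovations at a time, and the passage to infinite order for $\alpha>1$ uses only their marginal law. In this paper we show that the two improvements limit each other, and we find the boundary.

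We take $\alpha>2$ and centered, strongly mixing innovations of which any $k\ge2$ are independent, and we put $\kappa=\floor{k/2}$. The question is which coefficients give \eqref{e:FLT} for all such innovations with a prescribed marginal law. If $\alpha>2\kappa$, the exponent $\delta=1$ in \eqref{e:delta} can be raised to any number below $\alpha/(\alpha-\kappa)$, and to no number above it (Corollary~\ref{c:exp}). For deterministic, square summable, ultimately non-increasing coefficients the necessary and sufficient condition is
\[
\sum_{j<m}c_j=O(a_{m^{\kappa+1}})\quad\text{if }k\ge4,\qquad
\sum_{j<m}c_j=o(a_{m^{2}})\quad\text{if }k=3
\]
(Theorem~\ref{t:main}). For fractionally integrated noise with memory parameter $d\in(0,1/2)$ and asymptotically Pareto tails this gives the answer for every $k\ge2$: the condition is $\alpha d<2$ for $k=2,3$ and $\alpha d\le\kappa+1$ for $k\ge4$. For instance, if $\alpha=10$ and $d=0.4$, then $6$-wise independence suffices and $5$-wise independence does not.

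The failure of \eqref{e:FLT} in our examples comes from the bounded part of the innovations. Under $k$-wise independence, $m$ consecutive innovations can all be biased upwards with probability of order $m^{-\kappa}$. Such a run appears once in about $m^{\kappa+1}$ steps, and the filter turns it into a value of order $\sum_{j<m}c_j$. For $k\ge4$ strong mixing forces this probability to be $o(m^{-\kappa})$, while for $k=3$ it does not. This accounts for the difference between $O$ and $o$.

Limited independence has been studied mainly for sums. Stationary counterexamples to the central limit theorem are due to Janson~\cite{Ja88}, Bradley~\cite{Br89,Br07} and Bradley and Pruss~\cite{BP09}. The example of \cite{Br89,Br07} is triplewise independent and absolutely regular. We use a sign sequence of that kind for $k=3$ and claim no novelty for it. For general $k$ we use the construction of $k$-wise independent signs from BCH codes by Alon, Babai and Itai~\cite{ABI86}. The largest probability that all such signs equal $1$ was studied by Peled, Yadin and Yehudayoff~\cite{PYY}. Passing from dependent signs to a prescribed marginal law is in the spirit of~\cite{BLO}. Our tail estimates start from the idea of combining the moment of order $2\kappa$ with a trivial uniform bound, as in Pass and Spektor~\cite{PS}.

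Section~\ref{S:Pre} contains the setting and two lemmas. In Section~\ref{S:FLT} we prove \eqref{e:FLT}, first for finite and then for infinite order. In Section~\ref{S:LB} we construct the counterexamples and deduce the sharp conditions.

\section{Preliminaries}\label{S:Pre}

\emph{Regular variation}. Throughout, $F$ is the law of a centered random variable $Z$ such that $T(x)=\Pr(|Z|>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$, and
\[
\Pr(Z>x)/T(x)\to p,\qquad \Pr(Z<-x)/T(x)\to r=1-p .
\]
For $s>0$ put $a(s)=\inf\{x\ge1:T(x)\le1/s\}$, and let $a_n=a(n)$. Then $nT(a_n)\to1$. We write $\lesssim$ for an inequality up to a constant factor that depends only on fixed parameters, and $\cP=\{1,2,4,\dots\}$.

Let $V_s(u)=\E|Z|^s1_{\{|Z|>u\}}$. Karamata's theorem and Potter's bounds (see \cite{BGT}, Section 1.5) give, for fixed $s\in(0,\alpha)$ and $\gamma>0$,
\begin{gather}
V_s(u)\lesssim u^sT(u),\qquad u\ge1/4,\label{e:Kar}\\
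a(u)/a(v)\lesssim (u/v)^{1/\alpha+\gamma}\vee(u/v)^{1/\alpha-\gamma},\qquad u,v\ge1.\label{e:Pot}
\end{gather}
Splitting the integrals at $\rho^{1/b}$ and $a(\rho)$ respectively, we also get, for fixed $b>1$ and all $\rho>0$,
\begin{equation}\label{e:int}
\int_0^\infty (1\wedge\rho y^{-b})\,dy\lesssim\rho^{1/b},\qquad
\int_0^\infty (1\wedge\rho T(y))\,dy\lesssim a(\rho).
\end{equation}

\emph{Innovations}. A sequence is $k$-wise independent if any $k$ or fewer of its terms are independent. A strictly stationary sequence $(Z_i)_{i\in\mathbb Z}$ is strongly mixing if
\[
\alpha_Z(h)=\sup|\Pr(B\cap B')-\Pr(B)\Pr(B')|\to0\qquad\text{as }h\to\infty,
\]
where $B\in\sigma(Z_i:i\le0)$ and $B'\in\sigma(Z_i:i\ge h)$. For $k\ge2$ let $\cZ_k$ be the class of strictly stationary, strongly mixing, $k$-wise independent sequences with marginal law $F$. We always write $\kappa=\floor{k/2}$. Absolute regularity ($\beta$-mixing) implies strong mixing, and every stationary, irreducible, aperiodic Markov chain on a countable set is absolutely regular (see \cite{Br05}, Theorem 3.2).

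\emph{Linear processes}. The coefficients $(C_j)_{j\ge0}$ are always independent of $(Z_i)$ and satisfy $\sum_jC_j^2<\infty$ a.s. Deterministic coefficients are denoted by $c_j$. The innovations are orthogonal, so
\[
X_i=\sum_{j=0}^\infty C_jZ_{i-j}
\]
converges in $L^2$ conditionally on $(C_j)$, and this is how we define $X_i$. By the Rademacher--Menshov theorem the series also converges a.s.\ if $\sum_jC_j^2\log^2(j+2)<\infty$ a.s., as is the case for all power laws below. Put
\[
A(m)=\max_{|J|=m}\sum_{j\in J}|C_j|.
\]
If $(C_j)$ is ultimately non-increasing, then it is ultimately non-negative and
\begin{equation}\label{e:Amon}
\sup_m\Big|A(m)-\sum_{j<m}C_j\Big|<\infty .
\end{equation}

Let $C_\pm=\max_j(\pm C_j\vee0)$ and $\Theta=pC_+^\alpha+rC_-^\alpha$. The limit in \eqref{e:FLT} is $M=\Theta^{1/\alpha}W$, where $W$ is an extremal process independent of $\Theta$ with $\Pr(W(t)\le x)=\exp(-tx^{-\alpha})$, $x>0$. This is the limit obtained in~\cite{Kr20}; see Remark 3.3 there. We call $(C_j)$ \emph{$k$-admissible} if \eqref{e:FLT} holds in the $M_1$ topology for every $(Z_i)\in\cZ_k$.

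\emph{Skorohod topology}. Let $D_\uparrow[0,1]$ be the space of non-decreasing c\`adl\`ag functions on $[0,1]$. In this space $M_1$ convergence is equivalent to pointwise convergence on a dense set containing $0$ and $1$ (\cite{Wh02}, Corollary 12.5.1). Skorohod's representation theorem, applied to the values at rational times, therefore gives the following.

\begin{lem}\label{l:fidi}
For random elements of $D_\uparrow[0,1]$, convergence of the finite-dimensional distributions to those of a random element of $D_\uparrow[0,1]$ implies convergence in distribution in the $M_1$ topology.
\end{lem}

\emph{Moment inequalities}. The moment of order $2\kappa$ of a sum of centered $2\kappa$-wise independent variables $\xi_j$ is the same as for independent summands. Hence Rosenthal's inequality holds:
\begin{equation}\label{e:Ros}
\E\Big(\sum_j\xi_j\Big)^{2\kappa}\lesssim\Big(\sum_j\E\xi_j^2\Big)^\kappa+\sum_j\E\xi_j^{2\kappa}.
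\end{equation}
For arbitrary random variables $S_0,\dots,S_m$ with $m\in\cP$, and $s\ge1$, the binary expansion of the index gives the standard bound
\begin{equation}\label{e:chain}
\Big\|\max_{l\le m}|S_l-S_0|\Big\|_s\le\sum_{h\in\cP,\,h\le m}(m/h)^{1/s}\max_{l\le m-h}\|S_{l+h}-S_l\|_s .
\end{equation}

\begin{lem}\label{l:max}
Let $\xi_1,\dots,\xi_m$ be centered and $2\kappa$-wise independent, with $\E\xi_j^2\le v$ and $\E\xi_j^{2\kappa}\le w$. Then
\[
\E\max_{l\le m}|\xi_1+\dots+\xi_l|^{2\kappa}\lesssim(mv)^\kappa+mw\log^{2\kappa}(2m).
\]
\end{lem}

\begin{proof}
Appending zeros, we may assume $m\in\cP$. By \eqref{e:Ros}, a sum of $h$ terms has $L^{2\kappa}$ norm $\lesssim(hv)^{1/2}+(hw)^{1/(2\kappa)}$, and the first term can be omitted if $\kappa=1$. Insert this in \eqref{e:chain}. For $\kappa\ge2$ the first terms form a geometric series with sum $\lesssim(mv)^{1/2}$. Each of the second terms equals $(mw)^{1/(2\kappa)}$.
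\end{proof}

\section{Functional limit theorems}\label{S:FLT}

In this section $k\ge2$ and $(Z_i)\in\cZ_k$ are fixed. We start with two auxiliary results on the function
\[
\Psi(m,y)=m^\kappa\sup\Pr\Big(\max_{l\le m}\Big|\sum_{j=1}^lw_jZ_{t_j}\Big|>ym\Big),\qquad m\in\mathbb N,\ y>0,
\]
where the supremum is over all integers $t_1<\dots<t_m$ and weights $w_j\in[-1,1]$.

\begin{prop}\label{p:tail}
\emph{(i)} If $\alpha\ge2\kappa$, then $\Psi(m,y)\lesssim\log^2(2m)\,y^{-2\kappa}$ for $y\le1$, and $\Psi(m,y)\lesssim\log^2(2m)\,T(y)$ for $y\ge1$.

\emph{(ii)} If $k\ge3$ and $\alpha>\tau:=(2\kappa)\vee3$, then $\Psi(m,y)\lesssim y^{-\tau}$ for all $y>0$, and
\begin{equation}\label{e:gain}
\Psi(m,y)\lesssim T(y)^2+m^{-1/2}T(y),\qquad y\ge1.
\end{equation}
\end{prop}

\begin{proof}
Let $\alpha\ge2\kappa$. Put $s=2$ if $\kappa=1$ and $s=2\kappa-1/4$ if $\kappa\ge2$, so that $s<\alpha$. Let $u=y/4$ and $x=ym$. Split each $Z_i$ into its parts on $\{|Z_i|\le u\}$, $\{u<|Z_i|\le x\}$ and $\{|Z_i|>x\}$, and center each part.

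The weighted partial sums of the first parts never exceed $x/2$ in absolute value. For the second parts we use Lemma~\ref{l:max} with $v=V_2(u)$ and $w\lesssim x^{2\kappa-s}V_s(u)$, and Markov's inequality at level $x/4$. The sum of the absolute values of the third parts exceeds $x/4$ with probability $\lesssim mx^{-1}V_1(x)\le mx^{-s}V_s(u)$. Altogether,
\[
\Psi(m,y)\lesssim\big(y^{-2}V_2(y/4)\big)^\kappa+m^{\kappa+1-s}\log^{2\kappa}(2m)\;y^{-s}V_s(y/4).
\]
The factor depending on $m$ equals $\log^2(2m)$ if $\kappa=1$, and is $\lesssim m^{-1/2}$ if $\kappa\ge2$. Now use the boundedness of $V_2$ and $V_s$ for $y\le1$, and \eqref{e:Kar} for $y\ge1$. This gives (i). It also gives (ii) for $k\ge4$, since $T(y)\lesssim y^{-\tau}$ when $\alpha>\tau$.

It remains to prove (ii) for $k=3$, where $\kappa=1$ and $\alpha>3$. Put $h=\floor{ym/(4\E|Z|)}+1$. There are at most $4\E|Z|/y$ multiples of $h$ in $[1,m]$. By Chebyshev's inequality, the weighted partial sum exceeds $ym/2$ in absolute value at one of them with probability $\lesssim m^{-1}y^{-3}$. The other indices form intervals of length at most $h-1$. The sum of $|Z_{t_j}|$ over such an interval has mean at most $ym/4$, and the variances of these sums add up to at most $m\E Z^2$. So one of the sums exceeds $ym/2$ with probability $\lesssim m^{-1}y^{-2}$. Hence
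\begin{equation}\label{e:three}
\Psi(m,y)\lesssim y^{-3}+y^{-2},\qquad y>0 .
\end{equation}

Now let $y\ge1$ be so large that $V_1(y/2)\le y/4$, and put $S=\sum_{j\le m}|Z_{t_j}|1_{\{|Z_{t_j}|>y/2\}}$. The event in the definition of $\Psi$ implies $S>ym/2$, and so $S-\E S>ym/4$. By triplewise independence, third central moments add. Since also $S\ge0$,
\begin{align*}
\E[(S-\E S)^+]^3&=\E(S-\E S)^3+\E[(\E S-S)^+]^3\\
&\lesssim mV_3(y/2)+\E S\cdot\operatorname{Var}S\lesssim my^3T(y)+m^2y^3T(y)^2 .
\end{align*}
Markov's inequality gives $\Psi(m,y)\lesssim m^{-1}T(y)+T(y)^2$ for these $y$. The remaining $y$ form a bounded set and are covered by \eqref{e:three}.
\end{proof}

The next result is the reason why the critical order of growth is allowed for $k\ge4$.

\begin{prop}\label{p:UI}
If $k\ge4$ and $\alpha>2\kappa$, then $\Psi(m,y)\to0$ as $m\to\infty$, for every $y>0$.
\end{prop}

\begin{proof}
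Fix $K>0$ and let $f(z)=z1_{\{|z|\le K\}}-\E Z1_{\{|Z|\le K\}}$. By Lemma~\ref{l:max} and $\kappa\ge2$,
\[
m^\kappa\Pr\Big(\max_{l\le m}\Big|\sum_{j\le l}w_j\big(Z_{t_j}-f(Z_{t_j})\big)\Big|>\frac{ym}2\Big)\lesssim y^{-2\kappa}V_2(K)^\kappa+o(1)
\]
uniformly in the weights and times, and $V_2(K)\to0$ as $K\to\infty$. Since $|f|\le2K$, the maximum of $|\sum_{j\le l}w_jf(Z_{t_j})|$ is within $ym/4$ of its maximum over the multiples of $\floor{ym/(8K)}+1$. The number of these multiples is bounded in $m$. As weights may vanish, it suffices to prove that
\begin{equation}\label{e:UIgoal}
m^\kappa\Pr\big(|U_m|>y\sqrt m/4\big)\to0,\qquad U_m=m^{-1/2}\sum_{j=1}^mw_jf(Z_{t_j}),
\end{equation}
for every choice of weights and times depending on $m$. Passing to subsequences, we may assume $\E U_m^2\to\sigma^2\in[0,\infty)$.

We first show that $U_m\dto N(0,\sigma^2)$, by the classical blocking argument (cf.\ Denker~\cite{De86}). Fix $N$ and cut $\{1,\dots,m\}$ into $N$ intervals whose lengths differ by at most one. Remove the last $\floor{\sqrt m}$ indices of each, and let $U_{m,1},\dots,U_{m,N}$ be the corresponding parts of $U_m$. By orthogonality, $U_m-\sum_vU_{m,v}\to0$ in $L^2$ and $\sum_v\E U_{m,v}^2\to\sigma^2$. The covariance inequality for bounded variables gives, for fixed real $u$,
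\[
\Big|\E e^{\mathrm iu\sum_vU_{m,v}}-\prod_v\E e^{\mathrm iuU_{m,v}}\Big|\le16N\alpha_Z(\floor{\sqrt m})\to0 .
\]
By $4$-wise independence, $\E U_{m,v}^4\lesssim N^{-2}$ for $m\ge N$. Taylor's formula then yields
\[
\big|\E e^{\mathrm iuU_{m,v}}-\exp(-u^2\E U_{m,v}^2/2)\big|\lesssim N^{-3/2}.
\]
Thus $\limsup_m|\E e^{\mathrm iuU_m}-e^{-u^2\sigma^2/2}|\lesssim N^{-1/2}$, and $N$ is arbitrary.

The moment $\E U_m^{2\kappa}$ is the same as for independent summands. For those, Lindeberg's theorem and Hoeffding's inequality show that it converges to the corresponding moment of $N(0,\sigma^2)$. So the non-negative variables $U_m^{2\kappa}$ converge in distribution and their means converge to the mean of the limit. They are therefore uniformly integrable, and
\[
m^\kappa\Pr(|U_m|>y\sqrt m/4)\le(4/y)^{2\kappa}\,\E U_m^{2\kappa}1_{\{|U_m|>y\sqrt m/4\}}\to0 .
\]
This is \eqref{e:UIgoal}.
\end{proof}

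We next treat finite order. This case is essentially contained in~\cite{Kr22}, and we include a short proof. For deterministic coefficients, with $c_\pm$ in the role of $C_\pm$, we use the comparison process of~\cite{Kr20}:
\[
W_n(t)=\bigvee_{i=1}^{\floor{nt}}\frac{\zeta_i}{a_n},\qquad \zeta_i=c_+Z_i^++c_-Z_i^-,
\]
with $W_n(t)=0$ for $t<1/n$.

\begin{prop}\label{p:finite}
For deterministic coefficients, the finite-dimensional distributions of $W_n$ converge to those of $M$. If $c_j=0$ for $j>q$, the same holds for $M_n$.
\end{prop}

\begin{proof}
Take $0=t_0<t_1<\dots<t_b\le1$ and $x_1,\dots,x_b>0$. Cut each interval $(nt_{v-1},nt_v]$ into $N$ equal pieces and remove the last $\floor{\sqrt n}$ indices of each piece. Since $n\Pr(\zeta_1>a_nx)\to\Theta x^{-\alpha}$, exceedances at the removed indices have probability tending to $0$. By pairwise independence and the Bonferroni inequalities, the probability that $\zeta_i\le a_nx_v$ throughout a piece of the $v$th interval is
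\[
1-(t_v-t_{v-1})\Theta x_v^{-\alpha}/N+O(N^{-2})+o(1).
\]
By strong mixing these $bN$ events are asymptotically independent. Letting $n\to\infty$ and then $N\to\infty$, we obtain
\[
\Pr\big(\zeta_i\le a_nx_v\text{ for }nt_{v-1}<i\le nt_v,\ v\le b\big)\to\exp\Big(-\Theta\sum_v(t_v-t_{v-1})x_v^{-\alpha}\Big).
\]
This proves the first claim.

For the second, note that $M_n(0)\to0$ a.s. Fix $t\in(0,1]$ and $\eta>0$, put $S=\sum_j|c_j|$, and call an index $l$ large if $|Z_l|>\eta a_n$. By pairwise independence the following event has probability tending to one: no two large indices in $[1-q,n]$ are within distance $q$ of each other, and no large index is within distance $q$ of $1$ or $\floor{nt}$.

On this event $M_n(t)\le W_n(t)+S\eta$. If $W_n(t)>S\eta$, then $a_nW_n(t)=c_jZ_l$ for some $j\le q$ and some large $l$ with $1\le l\le\floor{nt}-q$. Hence $M_n(t)\ge X_{l+j}/a_n\ge W_n(t)-S\eta$. Otherwise $M_n(t)\ge X_1/a_n\ge-S\eta\ge W_n(t)-2S\eta$. So $M_n(t)-W_n(t)\to0$ in probability.
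\end{proof}

We pass to infinite order.

\begin{thm}\label{t:suff}
Let $\alpha>2$, $k\ge2$ and $\sum_jC_j^2<\infty$ a.s. Let $\nu=\kappa$, or let $\nu=\kappa+1$ and assume that $(C_j)$ is a.s.\ ultimately non-increasing. Then $(C_j)$ is $k$-admissible in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha<2\kappa$;
\item[(b)] $\alpha\ge2\kappa$, and a.s.\ $A(m)=O(m^\beta)$ for some $\beta<\nu/\alpha$;
\item[(c)] $k\ge4$, $\alpha>2\kappa$, and a.s.\ $A(m)=O(a(m^\nu))$;
\item[(d)] $k=3$, $\alpha>3$, and a.s.\ $A(m)=o(a(m^\nu))$.
\end{itemize}
\end{thm}

\begin{proof}
By conditioning and dominated convergence we may assume that the coefficients are deterministic. By Proposition~\ref{p:finite} and Lemma~\ref{l:fidi} we may also assume that infinitely many of them are non-zero. If $\nu=\kappa$, list the indices of the non-zero coefficients as $j_0,j_1,\dots$ with $|c_{j_0}|\ge|c_{j_1}|\ge\dots$. If $\nu=\kappa+1$, put $j_l=l$. For $q\in\cP$ let
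\[
X_i^q=\sum_{l<q}c_{j_l}Z_{i-j_l}.
\]
For large $q$ this finite order process has the same $c_\pm$ as $(X_i)$. By the same two results, it suffices to show that for every $\eta>0$
\begin{equation}\label{e:approx}
\lim_{q\to\infty}\limsup_{n\to\infty}\Pr\Big(\max_{1\le i\le n}|X_i-X_i^q|>\eta a_n\Big)=0 .
\end{equation}

\emph{Case} (a). Split $Z_i$ at the level $a_n$ and center both parts. Use Chebyshev's inequality for the large parts and \eqref{e:Ros} for the small parts. With $s_q=\sum_{l\ge q}c_{j_l}^2$, the probability in \eqref{e:approx} is
\[
\lesssim na_n^{-2}V_2(a_n)\,s_q+na_n^{-2\kappa}\big(1+\E Z^{2\kappa}1_{\{|Z|\le a_n\}}\big)s_q^\kappa\lesssim s_q+s_q^\kappa ,
\]
by Karamata's theorem. This proves \eqref{e:approx}.

\emph{A reduction for the other cases}. For $m\in\cP$, $m\ge q$, put
\[
Y_m=\max_{1\le i\le n}\Big|\sum_{l=m}^{2m-1}c_{j_l}Z_{i-j_l}\Big|,\qquad \rho=\frac{n}{m^{\nu}} .
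\]
If $\nu=\kappa$, then $\max_{i\le n}|X_i-X_i^q|\le\sum_mY_m$ a.s. The coefficients in $Y_m$ are at most $A(m)/m$ in absolute value, so a union bound over $i$ gives
\begin{equation}\label{e:Ytail}
\Pr\big(Y_m>8A(m)y\big)\lesssim\rho\,\Psi(2m,y),\qquad y>0 .
\end{equation}

Let $\nu=\kappa+1$, let $(c_j)$ be non-increasing from $q/2$ on, and let $n\ge q$. We first remove the distant lags. Let $N$ be the least element of $\cP$ larger than $n$. Put $c'_j=c_j$ for $j\ge N$ and $c'_j=0$ for all integers $j<N$, and let $X'_i=\sum_jc'_jZ_{i-j}$. The sequence $(c'_j)$ takes values in $[0,c_N]$ and has total variation $2c_N$. Hence
\[
\|X'_{i+h}-X'_i\|_2^2=\E Z^2\sum_j(c'_{j+h}-c'_j)^2\lesssim hc_N^2\lesssim h/N,
\]
where the last step uses monotonicity and square summability. By \eqref{e:chain}, $\|\max_{1\le i\le n}|X'_i|\|_2\lesssim\log N=o(a_n)$. So only the $Y_m$ with $q\le m\le n$ have to be considered.

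For such $m$, summation by parts gives
\[
\Big|\sum_{j=m}^{2m-1}c_jZ_{i-j}\Big|\le c_m\max_{1\le l\le m}|Z_{i-m}+\dots+Z_{i-m-l+1}|,
\]
and $c_m\le2A(m)/m$. When $i$ runs through $m$ consecutive values, all sums on the right are taken over subintervals of one interval of length $2m$. They are bounded by twice the largest absolute partial sum over that interval. A union bound over $\lceil n/m\rceil\le2n/m$ such intervals gives \eqref{e:Ytail} again.

In both situations it now suffices to prove
\begin{equation}\label{e:sumgoal}
\lim_{q\to\infty}\limsup_{n\to\infty}\sum_m\frac{\E Y_m}{a_n}=0,
\end{equation}
where $m\in\cP$, $m\ge q$, and also $m\le n$ if $\nu=\kappa+1$. By \eqref{e:Ytail},
\[
\E Y_m\lesssim A(m)I_m,\qquad I_m=\int_0^\infty\big(1\wedge\rho\Psi(2m,y)\big)\,dy .
\]
Below, $\gamma>0$ is a sufficiently small fixed number.

\emph{Case} (b). By Proposition~\ref{p:tail}(i) and \eqref{e:int}, we have $I_m\lesssim\log^2(4m)\rho^{1/(2\kappa)}$ if $\rho\le1$, and $I_m\lesssim\log^2(4m)a(\rho)$ if $\rho>1$. In the first case
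\[
\rho^{1/(2\kappa)}\le\rho^{1/\alpha-\gamma}\lesssim a_nm^{-\nu(1/\alpha-\gamma)} .
\]
In the second, $a(\rho)$ satisfies the same bound by \eqref{e:Pot}. Thus
\[
\E Y_m/a_n\lesssim\log^2(4m)\,m^{\beta-\nu/\alpha+\nu\gamma}.
\]
This is summable over $\cP$, which proves \eqref{e:sumgoal}.

\emph{Cases} (c) \emph{and} (d). Here Proposition~\ref{p:tail}(ii) applies, and $A(m)\lesssim a(m^\nu)=a(n/\rho)$. We claim that
\begin{equation}\label{e:geom}
\E Y_m/a_n\lesssim m^{-\gamma}+(\rho\wedge\rho^{-1})^\gamma .
\end{equation}
If $\rho\le1$, then $I_m\lesssim\rho^{1/\tau}$ and $A(m)/a_n\lesssim\rho^{-1/\alpha-\gamma}$. Since $\tau<\alpha$, this gives \eqref{e:geom}. If $\rho>1$, then \eqref{e:gain}, \eqref{e:int} and $T(y)^2\lesssim y^{-3\alpha/2}$ give
\[
I_m\lesssim\rho^{2/(3\alpha)}+a(\rho m^{-1/2}).
\]
Since $A(m)/a_n\lesssim\rho^{-1/\alpha+\gamma}$, the first term contributes $\lesssim\rho^{-\gamma}$. If $\rho m^{-1/2}<1$, the second term is dominated by the first. Otherwise, by \eqref{e:Pot}, its contribution is
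\[
\lesssim a(m^\nu)\,\frac{a(nm^{-\nu-1/2})}{a(n)}\lesssim m^{\nu(1/\alpha+\gamma)-(\nu+1/2)(1/\alpha-\gamma)}\le m^{-\gamma}.
\]
This proves \eqref{e:geom}.

Fix $R>1$. By \eqref{e:geom}, the terms of \eqref{e:sumgoal} with $\rho\notin[1/R,R]$ add up to $\lesssim q^{-\gamma}+R^{-\gamma}$. The number of remaining terms is bounded in $n$. For these terms $m\to\infty$ as $n\to\infty$, the ratio $a(m^\nu)/a_n$ stays bounded, and
\[
I_m\le\int_0^\infty\big(1\wedge R\Psi(2m,y)\big)\,dy .
\]
The integrand is at most a constant times $1\wedge Ry^{-\tau}$. In case (c) the integral tends to $0$, by Proposition~\ref{p:UI} and dominated convergence. In case (d) it is bounded and $A(m)/a_n\to0$. In both cases the remaining terms tend to $0$. Letting $R\to\infty$ and $q\to\infty$ gives \eqref{e:sumgoal}.
\end{proof}

\section{Optimality of the conditions}\label{S:LB}

All counterexamples are built from a stationary concatenation of independent random words. Let $\omega$ be a random element of a countable set of labels, each having positive probability. Every label $\ell$ carries a word $(\ell(1),\dots,\ell(|\ell|))$ with letters $\pm1$; different labels may carry the same word. Assume that $\mu=\E|\omega|<\infty$ and $\Pr(|\omega|=1)>0$.

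Consider the Markov chain with states $(\ell,t)$, $1\le t\le|\ell|$. It moves from $(\ell,t)$ to $(\ell,t+1)$ if $t<|\ell|$, and otherwise to $(\omega',1)$, where $\omega'$ is a new copy of $\omega$. This chain is irreducible and aperiodic, with stationary probabilities $\Pr(\omega=\ell)/\mu$. Take its stationary version indexed by $\mathbb Z$, and put $\varepsilon_i=\ell(t)$ if the state at time $i$ is $(\ell,t)$. Given the positions and lengths of all words, the words are independent, and each has the law of the word of $\omega$ given its length. In our examples the $\varepsilon_i$ will be $k$-wise independent fair signs.

Let $Z_i',Z_i''$, $i\in\mathbb Z$, be i.i.d.\ with law $F$ and independent of the chain. Choose $K$ such that
\[
\theta=\tfrac12\,\E|Z_0'-Z_0''|\,1_{\{|Z_0'|\vee|Z_0''|\le K\}}>0,
\]
and define
\begin{equation}\label{e:Z}
Z_i=\begin{cases}
Z_i',&|Z_i'|\vee|Z_i''|>K,\\
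Z_i'\vee Z_i'',&|Z_i'|\vee|Z_i''|\le K,\ \varepsilon_i=1,\\
Z_i'\wedge Z_i'',&|Z_i'|\vee|Z_i''|\le K,\ \varepsilon_i=-1 .
\end{cases}
\end{equation}
Suppose the $\varepsilon_i$ are $k$-wise independent fair signs. Then $Z_i$ has law $F$, by exchangeability of $Z_i'$ and $Z_i''$. So $(Z_i)$ is an absolutely regular member of $\cZ_k$. Given the chain, the $Z_i$ are independent with means $\theta\varepsilon_i$ and second moments at most $2\E Z^2$. Moreover, $Z_i=Z_i'$ whenever either of the two lies outside $[-K,K]$. Thus $(Z_i)$ has exactly the large values of an i.i.d.\ sequence.

\begin{lem}\label{l:word}
Let the $\varepsilon_i$ be pairwise independent fair signs, let $(c_j)$ be square summable, and let $\Delta>0$. Let $G$ be a set of labels, each with a marked position $t_\ell$, such that
\[
\sum_{j<t_\ell}c_j\,\ell(t_\ell-j)\ge\Delta,\qquad\ell\in G .
\]
Let $H_n$ be the event that the chain visits a state $(\ell,t_\ell)$, $\ell\in G$, at a time in $[1,n]$, and put $\lambda=n\Pr(\omega\in G)/\mu$. Then
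\[
\Pr(H_n^c)\le e^{-\lambda/4}+\eta_n,\qquad
\Pr\Big(H_n,\ \max_{1\le i\le n}X_i<\frac{\theta\Delta}2\Big)\lesssim\frac{\lambda}{\Delta^2}\sum_jc_j^2 .
\]
Here $\eta_n\to0$, and neither $\eta_n$ nor the implied constant depends on $G$, $\Delta$ or $(c_j)$.
\end{lem}

\begin{proof}
The labels of the words starting at positive times are i.i.d.\ copies of $\omega$. By the law of large numbers, the first $\floor{n/(2\mu)}$ of these words end by time $n$ with probability tending to one. For $n\ge2\mu$, the probability that none of their labels is in $G$ is at most $e^{-\lambda/4}$.

If the state at time $i$ is $(\ell,t)$ with $\ell\in G$ and $t=t_\ell$, then
\[
X_i\ge\theta\Delta+\theta\sum_{j\ge t}c_j\varepsilon_{i-j}+\sum_{j\ge0}c_j(Z_{i-j}-\theta\varepsilon_{i-j}).
\]
Condition on this state. The chain up to time $i-t$ then has its stationary law conditioned on a word ending at $i-t$, which is an event of probability $1/\mu$. So the first series has conditional second moment at most $\mu\sum_jc_j^2$. For the second series the bound is $2\E Z^2\sum_jc_j^2$. Apply Chebyshev's inequality and sum over $i\le n$ and $\ell\in G$.
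\end{proof}

\begin{thm}\label{t:BCH}
Let $\alpha>2$ and $k\ge2$.
\begin{itemize}
\item[(i)] Let $(C_j)$ be a.s.\ square summable and ultimately non-increasing, and suppose that $A(m)/a(m^{\kappa+1})$ is not bounded in probability. Then there is an absolutely regular $(Z_i)\in\cZ_k$ for which $(M_n(1))_n$ is not tight.
\item[(ii)] Let $(b_j)$ be deterministic, non-increasing and square summable, and suppose that $\sum_{j<m}b_j/a(m^{\kappa})$ is unbounded. Then there are deterministic coefficients $c_j=\pm b_j$ and an absolutely regular $(Z_i)\in\cZ_k$ for which $(M_n(1))_n$ is not tight.
\end{itemize}
\end{thm}

\begin{proof}
For $h\ge2$ let $m=2^h-1$. Let $g$ generate the multiplicative group of the field $\mathbb F_{2^h}$, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$, a non-trivial additive character. A label of type $h$ consists of $\sigma\in\{-1,1\}$ and $u_1,\dots,u_\kappa\in\mathbb F_{2^h}$. It carries the word
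\[
\ell(t)=\sigma\,\chi\Big(\sum_{s=1}^\kappa u_s\,g^{(2s-1)t}\Big),\qquad t=1,\dots,m .
\]
For a uniformly chosen label the letters are $(2\kappa+1)$-wise independent fair signs (cf.~\cite{ABI86}). To check this, let $J$ be a non-empty set of at most $2\kappa+1$ positions. If $|J|$ is odd, $\prod_{t\in J}\ell(t)$ has mean zero because of $\sigma$. If $|J|$ is even, it has mean zero unless $\sum_{t\in J}g^{st}=0$ for all odd $s<2\kappa$. By squaring, the same would then hold for all $s=1,\dots,2\kappa$. This is impossible by Vandermonde's determinant, since the $g^t$, $t\in J$, are at most $2\kappa$ distinct non-zero elements.

We will choose $2\le h_1<h_2<\dots$ below. Put $m_l=2^{h_l}-1$ and $m_0=0$. With probability $2^{-l}/m_l$ let $\omega$ be a uniform label of type $h_l$, $l\ge1$. With the remaining probability let it be a single fair sign. Then $\mu\le2$. Conditioning on the positions of the words shows that the $\varepsilon_i$ are $(2\kappa+1)$-wise independent fair signs. Since $k\le2\kappa+1$, \eqref{e:Z} defines a member of $\cZ_k$.

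Let $\nu=\kappa+1$ in (i) and $\nu=\kappa$ in (ii), and put
\[
n_l=4^lm_l^\nu,\qquad \Delta_l=8^la(m_l^\nu).
\]
By \eqref{e:Pot}, $\Delta_l/a(n_l)\to\infty$. In both cases we will apply Lemma~\ref{l:word} with $n=n_l$, $\Delta=\Delta_l$ and a set $G_l$ for which $\Pr(\omega\in G_l)$ has exact order $2^{-l}m_l^{-\nu}$. Then $\lambda$ has exact order $2^l$, so both bounds in the lemma tend to $0$.

(i) By \eqref{e:Amon}, the monotonicity of $A$ and the regular variation of $a$, we can choose $\beta>0$ and $(h_l)$ such that the events $B_l=\{\sum_{j<m_l}C_j\ge\Delta_l\}$ have probability at least $\beta$. Let $G_l$ consist of the label of type $h_l$ with $\sigma=1$ and $u_1=\dots=u_\kappa=0$, with marked position $m_l$. All its letters equal $1$, and
\[
\Pr(\omega\in G_l)=2^{-l-1}m_l^{-1}(m_l+1)^{-\kappa}.
\]
Apply Lemma~\ref{l:word} conditionally on $(C_j)$, on the event $B_l$. By dominated convergence,
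\[
\liminf_{l\to\infty}\Pr\Big(M_{n_l}(1)\ge\frac{\theta\Delta_l}{2a(n_l)}\Big)\ge\beta .
\]

(ii) Write $B(m)=\sum_{j<m}b_j$. The hypothesis allows us to choose the $h_l$ successively so that
\[
B(2^{h_l-1})\ge\Delta_l+2B(m_{l-1}).
\]
With $g_l$ and $\chi_l$ belonging to the type $h_l$, define
\[
c_j=b_j\,\chi_l(g_l^{-j}),\qquad m_{l-1}\le j<m_l .
\]
For each $t\in[2^{h_l-1},m_l]$ include in $G_l$ the label of type $h_l$ with $\sigma=1$, $u_1=g_l^{-t}$ and $u_s=0$ for $s\ge2$, with marked position $t$. These are $(m_l+1)/2$ different labels, so
\[
\Pr(\omega\in G_l)=2^{-l-2}m_l^{-1}(m_l+1)^{1-\kappa}.
\]
Each of them satisfies $\ell(t-j)=\chi_l(g_l^{-j})$ for $0\le j<t$. Hence
\[
\sum_{j<t}c_j\,\ell(t-j)\ge B(t)-2B(m_{l-1})\ge\Delta_l .
\]
By Lemma~\ref{l:word}, $M_{n_l}(1)\to\infty$ in probability.
\end{proof}

The weights $2^{-l}$ prevent this construction from reaching the critical order. For $k\ge4$ no construction can reach it in the range $\alpha>2\kappa$, by Theorem~\ref{t:suff}(c). For $k=3$ it can be reached by letting correlations from words of different lengths cancel.

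\begin{thm}\label{t:Haar}
Let $\alpha>2$. There is an absolutely regular $(Z_i)\in\cZ_3$ with the following property. If $(c_j)$ is deterministic, square summable and ultimately non-increasing, and $\limsup_mA(m)/a(m^2)>0$, then $M_n(1)$ does not converge in distribution to $M(1)$.
\end{thm}

\begin{proof}
With probability $1/2$ let $\omega$ be a single fair sign. For each $m\in\cP$, with probability $3/(8m^2)$, let it be the word consisting of $m$ letters $1$ followed by $m$ letters $-1$, multiplied by a fair sign. Then $\mu=2$. For such a word of length $2m$ and for $h\ge1$,
\[
\sum_t\ell(t)\ell(t+h)=4(m-h)^+-(2m-h)^+ .
\]
Letters of different words are conditionally uncorrelated. Therefore
\[
\E\varepsilon_0\varepsilon_h=\frac3{2\mu}\sum_{m\in\cP}\Big(\frac{(m-h)^+}{m^2}-\frac{(2m-h)^+}{(2m)^2}\Big)=\frac3{2\mu}(1-h)^+=0 .
\]
Since $(-\varepsilon_i)$ has the same law as $(\varepsilon_i)$, products of one or three letters also have mean zero. So the $\varepsilon_i$ are triplewise independent fair signs, and \eqref{e:Z} defines a member of $\cZ_3$.

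By \eqref{e:Amon} and the hypothesis, there is $\beta>0$ such that $\sum_{j<m}c_j\ge\beta a(m^2)$ for infinitely many $m\in\cP$. From now on $n=m^2$ with such an $m$. Apply Lemma~\ref{l:word} with $\Delta=\beta a_n$ to the word of length $2m$ that starts with $1$, with marked position $m$. Here $\lambda=3/32$. For fixed $x\in(0,\theta\beta/2)$ we get
\begin{equation}\label{e:H}
\Pr(H_n^c)\le e^{-3/128}+o(1),\qquad\Pr\big(H_n,\ M_n(1)\le x\big)\to0 .
\end{equation}

Next, for every $\eta>0$,
\begin{equation}\label{e:lower}
\Pr\big(M_n(1)\le x,\ W_n(1)>x+\eta\big)\to0 .
\end{equation}
Indeed, fix an index $j$ with $c_j=c_+$ if $c_+>0$, and one with $c_j=-c_-$ if $c_->0$. On the event in \eqref{e:lower} we have $c_jZ_l>(x+\eta)a_n$ for one of these $j$ and some $l\in[1,n]$. Moreover, either $l>n-j$ or $|X_{l+j}-c_jZ_l|>\eta a_n$. The first alternative has probability $O(1/n)$. Given $Z_l$, the other innovations are still pairwise independent with law $F$. So by Chebyshev's inequality the second alternative has probability $\lesssim nT(a_n)a_n^{-2}\to0$.

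For large $n$ the event $\{W_n(1)\le x+\eta\}$ is determined by $(Z_i')$, and hence is independent of $H_n$. Combining \eqref{e:H}, \eqref{e:lower} and Proposition~\ref{p:finite}, and letting $\eta\downarrow0$, we obtain along our subsequence
\[
\limsup\Pr\big(M_n(1)\le x\big)\le e^{-3/128}\exp(-\Theta x^{-\alpha})<\Pr\big(M(1)\le x\big).
\]
Since $x$ is a continuity point of the law of $M(1)$, the proof is complete.
\end{proof}

The two sections together give the following criterion.

\begin{thm}\label{t:main}
Let $\alpha>2$, and let $(c_j)$ be deterministic, square summable and ultimately non-increasing.
\begin{itemize}
\item[(i)] For $k\ge4$, $(c_j)$ is $k$-admissible if and only if $\sum_{j<m}c_j=O(a_{m^{\floor{k/2}+1}})$.
\item[(ii)] $(c_j)$ is $3$-admissible if and only if $\sum_{j<m}c_j=o(a_{m^2})$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{e:Amon} the partial sums may be replaced by $A(m)$. Evaluation at $t=1$ is $M_1$ continuous, so necessity follows from Theorems~\ref{t:BCH}(i) and~\ref{t:Haar}.

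For sufficiency use Theorem~\ref{t:suff} with $\nu=\kappa+1$. Cases (a), (c) and (d) cover everything except $k\ge4$, $\alpha=2\kappa$, and $k=3$, $\alpha\le3$. In these two situations $\nu/\alpha>1/2$, while $A(m)=O(m^{1/2})$ by the Cauchy--Schwarz inequality. So case (b) applies.
\end{proof}

\begin{cor}\label{c:frac}
Suppose that $x^\alpha T(x)$ has a finite positive limit, with $\alpha>2$. Let $C_j=\Gamma(j+d)/(\Gamma(d)\,j!)$ be the coefficients of fractionally integrated noise, where $d\in(0,1/2)$ may be random. For $k\ge4$ they are $k$-admissible if and only if $\alpha d\le\floor{k/2}+1$ a.s. For $k\in\{2,3\}$ and deterministic $d$, they are $k$-admissible if and only if $\alpha d<2$.
\end{cor}

\begin{proof}
The coefficients are decreasing and square summable, $A(m)\sim m^d/\Gamma(d+1)$, and $a(s)$ has exact order $s^{1/\alpha}$. For $k\ge4$, sufficiency follows from Theorem~\ref{t:main}(i) by conditioning on $d$, and necessity from Theorem~\ref{t:BCH}(i). For $k\in\{2,3\}$, use Theorem~\ref{t:suff}(b) with $\nu=2$, Theorem~\ref{t:Haar} and $\cZ_3\subseteq\cZ_2$.
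\end{proof}

Without monotonicity the boundary lies elsewhere. For $k\ge4$ and $\alpha>2\kappa$, Theorems~\ref{t:suff}(c) and~\ref{t:BCH}(ii) show that a non-increasing square summable sequence $(b_j)$ remains $k$-admissible under all changes of signs if and only if $\sum_{j<m}b_j=O(a_{m^\kappa})$. In terms of the moment condition \eqref{e:delta} we obtain the following.

\begin{cor}\label{c:exp}
Let $k\ge2$, $\alpha>2\floor{k/2}$ and $\delta_k=\alpha/(\alpha-\floor{k/2})$. If \eqref{e:delta} holds for some $\delta\in(0,\delta_k)$, then $(C_j)$ is $k$-admissible. For every $\delta>\delta_k$ there are deterministic square summable coefficients satisfying \eqref{e:delta}, and an absolutely regular $(Z_i)\in\cZ_k$, such that the series defining $X_i$ converges a.s.\ and $(M_n(1))_n$ is not tight.
\end{cor}

\begin{proof}
Note that $1<\delta_k<2$ and $1-1/\delta_k=\kappa/\alpha$. In the first statement the coefficients lie a.s.\ in $\ell^{\delta'}\subseteq\ell^2$, where $\delta'=\delta\vee1$. H\"older's inequality gives $A(m)=O(m^{1-1/\delta'})$, so Theorem~\ref{t:suff}(b) applies with $\nu=\kappa$.

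For the second statement choose $d$ with $\kappa/\alpha<d<(1-1/\delta)\wedge\frac12$, and apply Theorem~\ref{t:BCH}(ii) to $b_j=(j+1)^{d-1}$.
\end{proof}

\begin{rem}
The signs in Theorem~\ref{t:BCH}(ii) cannot be replaced by i.i.d.\ fair signs independent of the innovations. With such signs, $C_j=\pm b_j$ is $2$-admissible for every square summable $(b_j)$ and every $\alpha>2$. To see this, truncate the series at lag $q$, put $s_q=\sum_{j\ge q}b_j^2$, and split $Z_i$ at the level $a_n$. Apply Khintchine's inequality conditionally on $(Z_i)$, followed by Minkowski's inequality, with exponent $2$ for the large parts and $\alpha+1$ for the small parts. By Karamata's theorem the probability in \eqref{e:approx} is $\lesssim s_q+s_q^{(\alpha+1)/2}$. The claim follows from Proposition~\ref{p:finite}, applied conditionally on the signs, and Lemma~\ref{l:fidi}.
\end{rem}

\begin{rem}
For $k=2$ and monotone coefficients as in Theorem~\ref{t:main}, the condition $\sum_{j<m}c_j=o(a_{m^2})$ is necessary, and $\sum_{j<m}c_j=O(m^\beta)$ with $\beta<2/\alpha$ is sufficient. We have not found the exact criterion between these two. Likewise, for coefficients with arbitrary signs and either $k\in\{2,3\}$ or $\alpha=2\kappa$, our results give the critical exponent but not the behavior at the critical order.
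\end{rem}

\end{document}
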